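# Proportionally Fair Bandwidth Allocation with Monotone Operational Constraints: Oracle Complexity of Broadcast and Incremental Algorithms up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted proportionally fair bandwidth allocation under $J$ constraints, at most $d$ of which involve any one source. Each constraint is an arbitrary compact, convex, down-closed set, such as a link capacity constraint or a nonsmooth nondecreasing operational constraint. An algorithm accesses a set only by calling an oracle that minimizes a chosen function over it exactly. For $d\ge2$, we determine the dimension-free cost of finding a feasible allocation whose normalized utility is within $\varepsilon$ of the optimum. Up to factors polylogarithmic in $d/\varepsilon$, the optimal number of rounds of parallel calls is $\min\{\sqrt{d/\varepsilon},1/\varepsilon\}$, and the optimal total number of calls is $J/\sqrt\varepsilon$. The upper bounds are attained by separate deterministic algorithms that submit only separable convex functions. They do not depend on the number of sources, the weights, or the shapes of the sets. The lower bounds hold, for sufficiently many sources, against randomized algorithms that submit arbitrary lower semicontinuous functions. In particular, visiting the constraints in turn can take quadratically fewer passes, up to logarithms, than any method that visits them simultaneously.

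*Keywords:* bandwidth allocation, operational constraint, proportional fairness, broadcast algorithm, incremental algorithm, oracle complexity

*MSC:* 90C25, 90C60, 68W10

## 1. Introduction

### 1.1. Background

Let $\mathcal S:=\{1,\dots,S\}$ be a set of traffic sources with weights $w_s>0$, normalized so that $\sum_s w_s=1$. A feasible rate vector is *weighted proportionally fair* [20] if it maximizes
$$\mathcal U(x):=\sum_{s\in\mathcal S}w_s\log x_s .$$
In the classical model, only the link capacities limit the rates.

Iiduka [17] added an *operational constraint* $\mathcal P(x)\le\pi$, in which a convex and possibly nonsmooth function $\mathcal P$ expresses the policy of the network operator. The feasible set is then hard to project onto. His algorithm therefore handles the constraints one at a time, through mappings whose fixed point sets are the constraint sets. Its convergence theorem gives no rate. It also assumes a globally Lipschitz and strongly monotone gradient, whereas $-\mathcal U$ has these properties only on bounded regions away from the coordinate hyperplanes.

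Methods of this kind come in two forms [16, 18]. A *broadcast* method consults all constraints simultaneously, and an *incremental* method consults them one after another. We ask how fast the best possible method of each form is.

### 1.2. Bandwidth allocation with many operational constraints

We allow any number of operational constraints and treat them in the same way as the links. Constraint $j\in\mathcal J:=\{1,\dots,J\}$ involves a nonempty set $\mathcal S_j$ of sources. It requires the restriction $x_{\mathcal S_j}$ to belong to a set $C_j\subset\mathbb R_+^{\mathcal S_j}$. Put
$$\mathcal J_s:=\{j: s\in\mathcal S_j\},\qquad X:=\{x\in\mathbb R^S_+ : x_{\mathcal S_j}\in C_j\ (j\in\mathcal J)\}.$$

A set $C$ of nonnegative vectors is *down-closed* if $0\le u\le v\in C$ implies $u\in C$. It is a *convex corner* [12] if it is also compact and convex and contains a strictly positive vector.

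A capacity constraint defines a convex corner. So does an operational constraint with $\mathcal P$ convex and nondecreasing and $\mathcal P(0)<\pi$, after intersection with a box implied by the capacities. The operational functions proposed in Subsection 1.2 and Section 4 of [17] are nondecreasing. Polymatroidal rate regions and convex hulls of wireless schedules are further examples, and these may have exponentially many facets.

### 1.3. Access to the constraint sets

An algorithm knows the weights and the sets $\mathcal S_j$. In a *call*, it submits an index $j$ and a lower semicontinuous function $\varphi\colon\mathbb R_+^{\mathcal S_j}\to(-\infty,\infty]$. It receives the lexicographically smallest minimizer of $\varphi$ over $C_j$.

Metric projections, Bregman projections, and best responses to prices are calls. So is the subgradient projection relative to $\operatorname{dist}(\cdot,C_j)$, which equals the metric projection. Computation between calls is not counted.

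A *round* is a batch of calls that are all chosen before any of them is answered. A *pass* consists of one call to each constraint. In a *broadcast pass* these calls form a single round, and in an *incremental pass* they are made in turn.

Our algorithms submit only separable convex functions, so a call asks one operator to solve its own utility maximization problem. For a link, or for a separable function $\mathcal P$ as in [17], this is a search for one scalar multiplier. For a general $\mathcal P$, it is a stronger operation than evaluating a subgradient.

### 1.4. Main problem and main result

**Problem 1.1.** *Assume that*

(A1) *each $C_j$ is a convex corner;*

(A2) *$1\le|\mathcal J_s|\le d$ for all $s$, where $d\ge2$ is an integer.*

*Let $x^\star$ maximize $\mathcal U$ over $X$. Given $\varepsilon\in(0,1]$, find an $\varepsilon$-solution, that is, a point $x\in X$ with $\mathcal U(x)\ge\mathcal U(x^\star)-\varepsilon$.*

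**Theorem 1.1.** *The following hold for Problem 1.1 in the model of Subsection 1.3, with absolute constants.*

(i) *A deterministic algorithm finds an $\varepsilon$-solution in*
$$O\Big(\min\Big\{\sqrt{d/\varepsilon}\,\log^{7/2}(d/\varepsilon),\ \varepsilon^{-1}\log d\Big\}\Big)\quad\text{broadcast passes.}$$

(ii) *A deterministic algorithm finds an $\varepsilon$-solution in $O(\varepsilon^{-1/2}\log^7(d/\varepsilon))$ incremental passes, whatever the order in which the constraints are visited.*

(iii) *Let $\varepsilon\le10^{-3}$ and $J\ge2$. Consider a randomized algorithm whose budget of calls does not depend on $S$ and which succeeds with probability at least $1/2$ on every instance. It needs $\Omega(\min\{\sqrt{d/\varepsilon},1/\varepsilon\})$ rounds, already on instances with at most $d$ constraints. It needs $\Omega(J/\sqrt\varepsilon)$ calls on instances with at most $J$ constraints, already for $d=2$.*

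For $d\ge1/\varepsilon$, the rate $O((\log d)/N)$ of the elementary Algorithm 3.1 therefore cannot be accelerated by any broadcast method. For $d=\lceil1/\varepsilon\rceil$, broadcast methods need $\Omega(1/\varepsilon)$ passes, while $\varepsilon^{-1/2}$ incremental passes suffice up to logarithms.

### 1.5. Related work and the contributions of this paper

For explicitly given linear constraints, Beck, Nedić, Ozdaglar, and Teboulle [5] gave a fast dual method whose bound depends polynomially on the data. With equal weights and our normalization, Diakonikolas, Fazel, and Orecchia [13] obtained $\varepsilon^{-2}$ iterations, and Criado, Martínez-Rubio, and Pokutta [11] obtained $\varepsilon^{-1}$, both up to logarithms. These methods keep track of every linear inequality. The oracle complexity of packing and covering linear programs is studied in [14]. Our lower bounds do not apply to algorithms that are given the list of inequalities.

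For general convex sets, rates for projection and penalty methods are known in terms of regularity constants [4, 21, 23]. Woodworth and Srebro [25] proved tight bounds for finite sums with proximal oracles, and Aguirre and Ostrovskii [1] showed that entropy-smooth minimization cannot be accelerated. These lower bounds concern general function classes. Problem 1.1 has a fixed, known objective, and its constraints have nonnegative multipliers that cannot cancel one another.

The paper makes three contributions.

- **The lower bounds (Section 4).** Revealing a random instance one level per round goes back to [19, 22]. The new element is a chain of packing inequalities in which a block of sources shared by all operators is indistinguishable, to any one operator, from a private block.
- **Deterministic incremental acceleration (Lemmas 3.1 and 3.2).** We show that cyclic block minimization of a squared $\ell_2(\ell_p)$ norm plus nonsmooth block terms converges linearly, with a bound independent of the number of blocks and polynomial in $1/(p-1)$. Chen, Graur, and Sidford [7] minimize mixed norms through single-block subproblems for multicommodity flow, with bounds that hide factors depending on the exponents. We need the explicit polynomial dependence because our $p-1$ is about $1/\log d$.
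- **A dimension-free reduction (Theorem 3.3)** from the logarithmic utility to polylogarithmically many approximate projections.

The remaining ingredients are adaptations. Algorithm 3.1 is a multiplicative update in the family of [6, 8, 10], and its telescoping analysis follows the idea of [9]. Applying Nesterov's method to a penalty is standard. If randomization is allowed, accelerated variance reduction [2], applied to our penalty with $r=2$, is another route to the total number of calls, up to logarithms.

Section 2 collects the tools. Section 3 proves parts (i) and (ii) of Theorem 1.1, Section 4 proves part (iii), and Section 5 concludes.

## 2. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $f^*$ for the convex conjugate of $f$. For differentiable $f$, put $D_f(u,v):=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. We use the elementary inequalities
$$t-t^2\le\log(1+t)\le t\qquad(t\ge-1/2),\tag{1}$$
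the second of which holds for all $t\ge-1$.

### 2.1. Mixed norms and a smooth penalty

Let $E:=\prod_j\mathbb R^{\mathcal S_j}$ and $\mathcal C:=\prod_jC_j\subset E$. Define $B\colon E\to\mathbb R^S$ by $(Bz)_s:=\sum_{j\in\mathcal J_s}z_{js}$, so that $B^Tx=(x_{\mathcal S_j})_j$. Fix $r\ge2$, let $p:=r/(r-1)\in(1,2]$, and put
$$\|z\|_{(p)}^2:=\sum_{s}\Big(\sum_{j\in\mathcal J_s}|z_{js}|^p\Big)^{2/p},\qquad R(z):=\tfrac12\|z\|_{(p)}^2 .$$
The dual norm is $\|\cdot\|_{(r)}$, and $\|\nabla R(z)\|_{(r)}=\|z\|_{(p)}$. By (A2) and duality,
$$\|B^Tx\|_{(r)}\le d^{1/r}\|x\|,\qquad\|Bz\|\le d^{1/r}\|z\|_{(p)}.\tag{2}$$
The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [3]. Summing over $s$ shows that $R$ is strongly convex with respect to $\|\cdot\|_{(p)}$, with modulus $p-1=1/(r-1)$.

Let $\sigma_j$ be the support function of $C_j$. For $x\in\mathbb R^S$, define
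$$\Phi(x):=\min_{\xi\in\mathcal C}\tfrac12\|B^Tx-\xi\|_{(r)}^2,\qquad F_x(z):=R(z)+\sum_j\sigma_j(z_j)-\langle z,B^Tx\rangle .$$
Put $L:=(r-1)d^{2/r}$. For $\xi\in\mathcal C$, define $\underline\xi\in\mathbb R^S_+$ by $\underline\xi_s:=\min_{j\in\mathcal J_s}\xi_{js}$.

**Lemma 2.1.** *Assume* (A1) *and* (A2)*, and let $x\in\mathbb R^S$.*

(i) *If $\xi\in\mathcal C$, then $\underline\xi\in X$ and $\|x-\underline\xi\|\le\|B^Tx-\xi\|_{(r)}$.*

(ii) *$\sqrt{2\Phi(x)}\le d^{1/r}\operatorname{dist}(x,X)$.*

(iii) *$F_x$ has a unique minimizer $z(x)$, and $-\min F_x=\Phi(x)=R(z(x))$.*

(iv) *$\Phi$ is convex, and $\nabla\Phi(x)=Bz(x)$ is $L$-Lipschitz continuous.*

*Proof.* We have $0\le\underline\xi_{\mathcal S_j}\le\xi_j$ and $|x_s-\underline\xi_s|\le\max_{j\in\mathcal J_s}|x_s-\xi_{js}|$, which gives (i). For (ii), take $\xi=B^Tu$ with $u\in X$ and use (2).

Let $H(z):=R(z)+\sum_j\sigma_j(z_j)$. The conjugate of this sum is the infimal convolution of the conjugates, so $\Phi(x)=H^*(B^Tx)=-\min F_x$. Since $H$ is strongly convex, $z(x)=\nabla H^*(B^Tx)$, and $\nabla H^*$ is $(r-1)$-Lipschitz from $\|\cdot\|_{(r)}$ to $\|\cdot\|_{(p)}$. With (2), this proves (iv).

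Finally, $F_x-R$ is positively homogeneous. The derivative of $t\mapsto F_x(tz(x))$ vanishes at $t=1$, which gives $F_x(z(x))=-R(z(x))$. □

### 2.2. Two known results

The first result is the case of exact proximal steps in [24, Proposition 4], with the geometric series summed.

**Proposition 2.1.** *Let $G\colon\mathbb R^S\to\mathbb R$ be $1$-strongly convex with $\kappa$-Lipschitz gradient. Let $v^0=u^0$ and*
$$u^{k+1}:=v^k-\frac{g^k}{\kappa},\qquad v^{k+1}:=u^{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(u^{k+1}-u^k).\tag{3}$$
*If $\|g^i-\nabla G(v^i)\|\le\tau$ for all $i<k$, then*
$$\sqrt{G(u^k)-\min G}\le e^{-k/(2\sqrt\kappa)}\sqrt{2(G(u^0)-\min G)}+3\sqrt\kappa\,\tau .$$

**Proposition 2.2** [15, Theorems 2 and 4]**.** *Draw $n$ numbers uniformly without replacement from a finite list of numbers in $[-1,1]$, and let $a>0$. The sample mean exceeds the mean of the list by more than $a$ with probability at most $e^{-na^2/2}$. The same bound holds for deviations below the mean.*

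## 3. Broadcast and Incremental Algorithms for Problem 1.1

In the first algorithm, each source divides its weight among its constraints. It then shifts weight toward those that grant it the lowest rates.

**Algorithm 3.1** (Proportional response)**.**

*Step 0.* Choose $N\ge1$, and set $b^0_{js}:=w_s/|\mathcal J_s|$ for $j\in\mathcal J_s$.

*Step 1.* For $k=0,\dots,N-1$, compute
$$\xi_j^k:=\operatorname*{argmax}_{\xi\in C_j}\sum_{s\in\mathcal S_j}b^k_{js}\log\xi_s,\qquad x_s^k:=\frac{w_s}{\sum_{j\in\mathcal J_s}b^k_{js}/\xi^k_{js}},\qquad b^{k+1}_{js}:=\frac{b^k_{js}x^k_s}{\xi^k_{js}} .$$

*Step 2.* Return $\bar x$, where $\bar x_s:=\big(d^{-1}\prod_{k<N}x_s^k\big)^{1/N}$.

**Theorem 3.1.** *Under* (A1) *and* (A2)*, Algorithm 3.1 makes $N$ broadcast passes and returns a strictly positive $\bar x\in X$ with*
$$\sum_sw_s\frac{x^\star_s}{\bar x_s}\le d^{1/N},\qquad \mathcal U(x^\star)-\mathcal U(\bar x)\le\frac{\log d}{N}.$$

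The accelerated method has three layers. The innermost layer evaluates the gradient of $\Phi$.

**Algorithm 3.2** (Evaluation of the penalty at $x$ with tolerance $\zeta\in(0,1)$)**.**

*Step 0.* Set $z:=0$. Let $M:=1$ if $r=2$, and $M:=1+\lceil18r^2\log(18r/\zeta^2)\rceil$ otherwise.

*Step 1.* Make $M$ passes, each in any order. On visiting $j$, define
$$\psi_s(t):=\frac12\Big(|t|^p+\sum_{i\in\mathcal J_s\setminus\{j\}}|z_{is}|^p\Big)^{2/p}\qquad(s\in\mathcal S_j),$$
and update
$$\xi_j:=\operatorname*{argmin}_{\xi\in C_j}\sum_{s\in\mathcal S_j}\psi_s^*(x_s-\xi_s),\qquad z_{js}:=(\psi_s^*)'(x_s-\xi_{js}).$$

*Step 2.* Return $(z,\xi)$.

Each $\psi_s$ is differentiable and strongly convex, so $\psi_s^*$ is finite, differentiable, and strictly convex. If $r=2$, then $\xi_j$ is the metric projection of $x_{\mathcal S_j}$ onto $C_j$. It does not depend on $z$, so in this case the single pass is a broadcast pass.

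**Algorithm 3.3** (Projection of $c\in\mathbb R^S$ onto $X$ with tolerance $\eta\in(0,1]$)**.**

*Step 0.* Set $u^0:=v^0:=c$ and
$$\delta:=\frac\eta4,\qquad\kappa:=1+\frac L\delta,\qquad\zeta:=\frac{\delta}{60\kappa^2},\qquad N:=\Big\lceil2\sqrt\kappa\log\frac{2\sqrt\kappa}\delta\Big\rceil .$$

*Step 1.* For $k=0,\dots,N-1$, obtain $z$ from Algorithm 3.2 at $v^k$, and apply (3) with $g^k:=v^k-c+Bz/\delta$.

*Step 2.* Obtain $\xi$ from Algorithm 3.2 at $u^N$, and return $\hat u:=\underline\xi$.

**Theorem 3.2.** *Under* (A1) *and* (A2)*, Algorithm 3.3 returns $\hat u\in X$ with*
$$\|\hat u-c\|^2\le(1+\eta)\operatorname{dist}(c,X)^2.$$
*For $r=2$, it makes $O(\sqrt{d/\eta}\log(d/\eta))$ broadcast passes. For $r=2+\log d$, it makes $O(\eta^{-1/2}\log^{9/2}(d/\eta))$ incremental passes.*

For $x>0$, put $\|u\|_x^2:=\sum_sw_su_s^2/x_s^2$. Positive diagonal scalings preserve convex corners and separable convex functions. Hence Algorithm 3.3 and Theorem 3.2 also apply with $\|\cdot\|_x$ in place of $\|\cdot\|$.

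**Algorithm 3.4** (Accelerated bandwidth allocation)**.**

*Step 0.* Set $\Lambda:=4\log(50d/\varepsilon)$ and $\eta:=\varepsilon/(48\Lambda)$. Let $x^0$ be the output of Algorithm 3.1 with $N=1$.

*Step 1.* For $k=0,\dots,\lceil8\Lambda^2\rceil-1$, apply Algorithm 3.3 to $c:=2x^k$ in the norm $\|\cdot\|_{x^k}$, and set
$$x^{k+1}:=(1-\eta)\frac{x^k+\hat u}2+\eta x^0 .$$

*Step 2.* Return the last iterate.

**Theorem 3.3.** *Under* (A1) *and* (A2)*, every iterate $x^k$ of Algorithm 3.4 lies in $X$, and the last one is an $\varepsilon$-solution. For $r=2$, the algorithm makes $O(\sqrt{d/\varepsilon}\,\Lambda^{7/2})$ broadcast passes. For $r=2+\log d$, it makes $O(\varepsilon^{-1/2}\Lambda^7)$ incremental passes.*

Theorems 3.1 and 3.3 give parts (i) and (ii) of Theorem 1.1.

The difference between the two choices of $r$ is as follows. For $r=2$, the penalty is half the sum of the squared distances to the sets. It can be evaluated in parallel, but its curvature can be as large as $d$. For $r=2+\log d$, the curvature is $O(\log d)$, but the evaluation couples the constraints. Lemma 3.2 below shows that polylogarithmically many incremental passes resolve this coupling.

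### 3.1. Proof of Theorem 3.1

By (A1), all quantities in Step 1 are positive. The update preserves the identity $\sum_{j\in\mathcal J_s}b^k_{js}=w_s$. Therefore
$$\prod_{k<N}\frac{x_s^k}{\xi^k_{js}}=\frac{b^N_{js}}{b^0_{js}}\le d .$$
The arithmetic-geometric mean inequality gives $\bar x_{\mathcal S_j}\le N^{-1}\sum_{k<N}\xi^k_j$. The right side belongs to $C_j$, so $\bar x\in X$.

Optimality of $\xi^k_j$ gives $\sum_{s\in\mathcal S_j}b^k_{js}x^\star_s/\xi^k_{js}\le\sum_{s\in\mathcal S_j}b^k_{js}$. Summing over $j$ yields $\sum_sw_sx_s^\star/x_s^k\le1$. Using the mean inequality again,
$$\sum_sw_s\frac{x_s^\star}{\bar x_s}\le\frac{d^{1/N}}N\sum_{k<N}\sum_sw_s\frac{x^\star_s}{x_s^k}\le d^{1/N}.$$
Jensen's inequality now gives the bound on the utility. □

### 3.2. Proof of Theorem 3.2

A partial derivative computed during a pass is out of date when the pass ends. The next lemma bounds this error, for one source, by the progress made during the pass.

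**Lemma 3.1.** *Let $f:=\frac12\|\cdot\|_p^2$ on $\mathbb R^n$, and let $u,v\in\mathbb R^n$. Put $u^{(i)}:=(v_1,\dots,v_i,u_{i+1},\dots,u_n)$ for $0\le i\le n$, and $g_i:=\partial_if(v)-\partial_if(u^{(i)})$ for $1\le i\le n$. Then*
$$\|g\|_r^2\le36(r-1)\sum_{i=1}^nD_f(u^{(i-1)},u^{(i)}).$$

*Proof.* If $p=2$ or $u=v=0$, then $g=0$. Otherwise let $N_i:=\|u^{(i)}\|_p^p$. By homogeneity we may assume $\max_iN_i=1$. Put $\omega:=1-\min_iN_i$ and $\beta:=(2-p)/p\in(0,1)$.

We have $|g_i|=|N_n^\beta-N_i^\beta|\,|v_i|^{p-1}$ and $1-\omega\le N_i\le N_i^\beta\le1$. Since $(p-1)r=p$ and $\|v\|_p\le1$, it follows that
$$\|g\|_r\le\omega.\tag{4}$$

Let $a_i:=\max\{|u_i|,|v_i|\}$ and $\bar N_i:=\max\{N_{i-1},N_i\}$. Indices with $a_i=0$ have $N_i=N_{i-1}$ and are omitted below. On the line through $u^{(i)}$ in direction $i$, the function $f$ has the form $\psi(t)=\frac12(h+|t|^p)^{2/p}$, where $h+a_i^p=\bar N_i$. For $0<|t|\le a_i$,
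$$\psi''(t)\ge(p-1)\Big(1+\frac h{|t|^p}\Big)^\beta\ge(p-1)\bar N_i^\beta a_i^{p-2}\ge(p-1)\bar N_ia_i^{p-2}.$$
Moreover, $\psi'$ is continuous at $0$. The mean value theorem gives
$$|N_i-N_{i-1}|\le pa_i^{p-1}|u_i-v_i|,\qquad|N_i^{3/2}-N_{i-1}^{3/2}|\le\tfrac32\bar N_i^{1/2}|N_i-N_{i-1}|.$$
Consequently,
$$D_f(u^{(i-1)},u^{(i)})\ge\frac{p-1}2\bar N_ia_i^{p-2}(u_i-v_i)^2\ge\frac{2(p-1)}{9p^2}\,\frac{(N_i^{3/2}-N_{i-1}^{3/2})^2}{a_i^p}.$$
Now $\sum_ia_i^p\le N_0+N_n\le2$, and $\sum_i|N_i^{3/2}-N_{i-1}^{3/2}|\ge1-(1-\omega)^{3/2}\ge\omega$. By the Cauchy-Schwarz inequality,
$$\sum_iD_f(u^{(i-1)},u^{(i)})\ge\frac{p-1}{9p^2}\,\omega^2\ge\frac{\omega^2}{36(r-1)} .$$
Together with (4), this proves the lemma. □

**Lemma 3.2.** *The output of Algorithm 3.2 satisfies*
$$\|Bz-\nabla\Phi(x)\|\le\zeta L\operatorname{dist}(x,X),\qquad\|x-\underline\xi\|\le(1+2\zeta)\sqrt{2\Phi(x)} .$$

*Proof.* For $r=2$, we have $z=z(x)$, and $\xi$ attains the minimum defining $\Phi(x)$. The claim then follows from Lemma 2.1.

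Let $r>2$. Consider one pass, number the constraints in the order visited, and let $z^-=z^{(0)},z^{(1)},\dots,z^{(J)}=z^+$ be the successive states. The optimality condition for $\xi_j$ says that $z_j^+$ is normal to $C_j$ at $\xi_j$. With the definition of $z^+_j$, this gives
$$\xi_j\in\partial\sigma_j(z_j^+),\qquad\nabla_jR(z^{(j)})=x_{\mathcal S_j}-\xi_j.\tag{5}$$
The subgradient inequality for $\sigma_j$ and (5) imply
$$F_x(z^{(j-1)})-F_x(z^{(j)})\ge D_R(z^{(j-1)},z^{(j)}).\tag{6}$$

Put $g:=\nabla R(z^+)+\xi-B^Tx$. By (5), $g\in\partial F_x(z^+)$ and $g_j=\nabla_jR(z^+)-\nabla_jR(z^{(j)})$. Apply Lemma 3.1 to the coordinates $(z_{js})_{j\in\mathcal J_s}$ of each source, sum over the sources, and use (6). This gives
$$\|g\|_{(r)}^2\le36(r-1)\big(F_x(z^-)-F_x(z^+)\big).\tag{7}$$
Write $\Delta^\pm:=F_x(z^\pm)-\min F_x$. Strong convexity and (7) yield
$$\Delta^+\le\frac{r-1}2\|g\|_{(r)}^2\le18(r-1)^2(\Delta^--\Delta^+).$$
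Hence $\Delta^+\le e^{-1/(18r^2)}\Delta^-$.

The initial gap is $F_x(0)-\min F_x=\Phi(x)$. In the last pass we therefore have $\Delta^+\le\Delta^-\le\zeta^2\Phi(x)/(18r)$. Strong convexity and (7) now give
$$\|z-z(x)\|_{(p)}\le\zeta\sqrt{2\Phi(x)},\qquad\|g\|_{(r)}\le\zeta\sqrt{2\Phi(x)}.$$
The first assertion follows from (2) and Lemma 2.1(ii), (iv). For the second, Lemma 2.1(i), (iii) give
$$\|x-\underline\xi\|\le\|\nabla R(z)-g\|_{(r)}\le\|z\|_{(p)}+\|g\|_{(r)}\le(1+2\zeta)\sqrt{2\Phi(x)}.\qquad\square$$

*Proof of Theorem 3.2.* Put $D:=\operatorname{dist}(c,X)$ and
$$G(u):=\tfrac12\|u-c\|^2+\Phi(u)/\delta.$$
By Lemma 2.1, $G$ satisfies the assumptions of Proposition 2.1. Moreover, $0\le\min G\le D^2/2$ and $G(c)\le\kappa D^2/2$.

We show by induction that every gradient error is at most $\tau:=\delta D/(6\sqrt\kappa)$. Suppose this holds before step $k$. Then, for $i\le k$,
$$\sqrt{G(u^i)-\min G}\le e^{-i/(2\sqrt\kappa)}\sqrt\kappa D+\delta D/2\le2\sqrt\kappa D.\tag{8}$$
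Thus $\|u^i-c\|^2\le2G(u^i)\le9\kappa D^2$. By (3), $\|v^k-c\|\le9\sqrt\kappa D$, and so $\operatorname{dist}(v^k,X)\le10\sqrt\kappa D$. Lemma 3.2 bounds the error at step $k$ by $10\zeta\kappa^{3/2}D=\tau$, which completes the induction.

For $i=N$, the first inequality in (8) gives $2G(u^N)\le(1+2\delta^2)D^2$. By Young's inequality and Lemma 3.2,
$$\begin{aligned}\|\hat u-c\|^2&\le(1+\delta)\big(\|u^N-c\|^2+\delta^{-1}\|u^N-\hat u\|^2\big)\\&\le(1+\delta)(1+2\zeta)^2\,2G(u^N)\le e^{2\delta}D^2\le(1+\eta)D^2 .\end{aligned}$$
Lemma 2.1(i) gives $\hat u\in X$.

The number of passes is $(N+1)M$, and $N=O(\sqrt{L/\eta}\log(d/\eta))$ for both choices of $r$. For $r=2$, we have $L=d$ and $M=1$. For $r=2+\log d$, we have $L\le e^2(1+\log d)$ and $M=O(\log^3(d/\eta))$. □

### 3.3. Proof of Theorem 3.3

Convexity gives $x^k\in X$, and the update gives $x^k\ge\eta x^0>0$. Fix $k$, and write
$$x:=x^k,\qquad\ell_s:=\log(x_s^\star/x_s),\qquad\Delta_k:=\mathcal U(x^\star)-\mathcal U(x)=\sum_sw_s\ell_s .$$

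We first bound the second moment of $\ell$. Optimality of $x^\star$ gives $\sum_sw_sx_s/x^\star_s\le1$, and Theorem 3.1 gives $\sum_sw_sx_s^\star/x_s^0\le d$. Hence
$$\sum_sw_s(e^{-\ell_s}-1+\ell_s)\le\Delta_k,\qquad\sum_sw_se^{\ell_s}\le d/\eta.\tag{9}$$
For every real $t$,
$$t^2\le(2+\max\{t,0\})(e^{-t}-1+t).$$
For $t\le0$, this follows from Taylor's formula. For $t\ge0$, it is equivalent to $(2+t)e^{-t}+t-2\ge0$, whose left side vanishes at $0$ and is nondecreasing. We use this inequality when $\ell_s\le\Lambda$. When $\ell_s>\Lambda$, we use $\ell_s^2\le\Lambda^2e^{-\Lambda}e^{\ell_s}$.

Since $\Lambda\ge18$, we have $e^{\Lambda/2}\ge\Lambda^2$, and thus $e^\Lambda\ge(50d\Lambda/\varepsilon)^2\ge d/\eta^2$. Therefore (9) implies
$$\sum_sw_s\ell_s^2\le2\Lambda\Delta_k+\Lambda^2\eta.\tag{10}$$

Next let $\chi(t):=t-t^2/2$, and define
$$\Psi(u):=\sum_sw_s\,\chi\Big(\frac{u_s}{x_s}-1\Big)=\frac12-\frac12\|u-2x\|_x^2 .$$
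Put $\theta:=1/(2\Lambda)$ and $u_s:=x_s\max\{1+\theta\ell_s,0\}$. Then
$$0\le u_s\le x_se^{\theta\ell_s}\le(1-\theta)x_s+\theta x_s^\star,$$
so $u\in X$. Since $\chi$ is increasing on $(-\infty,1]$, (10) gives
$$\max_X\Psi\ge\sum_sw_s\chi(\theta\ell_s)\ge\frac{\Delta_k}{4\Lambda}-\frac\eta8 .$$

The distance from $2x$ to $X$ in the norm $\|\cdot\|_x$ is at most $\|x\|_x=1$. Hence Theorem 3.2 gives $\Psi(\hat u)\ge\max_X\Psi-\eta/2$. By (1), $\log(1+t/2)\ge\chi(t)/2$ for $t\ge-1$. It follows that
$$\mathcal U(x^{k+1})-\mathcal U(x^k)\ge\log(1-\eta)+\frac12\Psi(\hat u)\ge\frac{\Delta_k}{8\Lambda}-3\eta .$$
Since $\Delta_0\le\log d$, the final gap is at most $e^{-\Lambda}\log d+24\Lambda\eta\le\varepsilon$.

Algorithm 3.3 is run $O(\Lambda^2)$ times, with $\eta^{-1}=48\Lambda/\varepsilon$ and $\log(d/\eta)=O(\Lambda)$. Theorem 3.2 gives the stated numbers of passes. □

## 4. Lower Bounds for Problem 1.1

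In this section an algorithm may be randomized and may submit any lower semicontinuous functions. It stops when its budget of calls or rounds is exhausted, whatever answers it has received.

**Theorem 4.1.** *Let $0<\varepsilon\le10^{-3}$. In each of the following cases, there is an instance of Problem 1.1, with equal weights and polyhedral sets $C_j$, on which the algorithm fails to return an $\varepsilon$-solution with probability at least $3/4$.*

(i) *The algorithm makes at most $Q$ calls in at most $\frac1{600}\min\{\sqrt{d/\varepsilon},1/\varepsilon\}$ rounds, where $Q\ge1$ and $d\ge2$. The instance has at most $d$ constraints and $O(\varepsilon^{-4}\log(Q/\varepsilon))$ sources.*

(ii) *The algorithm makes at most $J/(300\sqrt\varepsilon)$ calls, where $J\ge2$. The instance has at most $J$ constraints and $O(J\varepsilon^{-5/2}\log(J/\varepsilon))$ sources, and each source is involved in two constraints.*

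This implies Theorem 1.1(iii). Since the dimension in (i) grows only logarithmically with $Q$, that bound also holds for algorithms that make polynomially many calls in the dimension.

### 4.1. The hard instances

Fix integers $m\ge2$, $T\ge m/16$, and $n\ge1$. Put
$$\lambda:=\frac{m-1}{m+1},\qquad\rho:=\frac m{64T}\le\frac14,\qquad\omega:=\frac\rho{6T},\qquad\gamma:=\frac\rho{16T}=\frac{4\rho^2}m=\frac m{1024T^2}.$$

A *chain* is a set $V$ of sources divided into known levels $V_1,\dots,V_T$, each of size $(m+1)n$. Each level has a hidden ordered partition into blocks $V_{t,0},V_{t,1},\dots,V_{t,m}$ of size $n$. For $x\in[0,2]^V$, define
$$y_{t,i}:=1-\frac1n\sum_{s\in V_{t,i}}x_s,\qquad\mu_t:=\frac1{m+1}\sum_{i=0}^my_{t,i}.$$
The number $\mu_t$ does not depend on the partition. For $j=1,\dots,m$, define affine functions of $x$ by
$$q_{1,j}:=\rho,\qquad q_{t+1,j}:=\lambda(q_{t,j}-2y_{t,j})-3\omega.\tag{11}$$
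Let $C_j^{(t)}$ be the set of $x\in[0,2]^V$ such that
$$\mu_1,\dots,\mu_T\ge0,\qquad y_{h,0}+y_{h,j}\ge q_{h,j}\quad(1\le h\le t).\tag{12}$$
The chain has the $m$ constraints $C_j:=C_j^{(T)}$, each with $\mathcal S_j=V$.

Each $y_{t,i}$ is nonincreasing in $x$, and each $q_{t,j}$ is nondecreasing in $x$. The constant vector $1/2$ satisfies (12). Hence $C_j$ is a polyhedral convex corner.

One can view $q_{t,j}$ as a debt. Constraint $j$ must cover it by slowing either the shared block $V_{t,0}$ or its private block $V_{t,j}$. Slowing both equally clears the debt, so that the later levels remain hidden. Doing this for all $j$, however, slows an entire level. It is cheaper to slow only the shared blocks and carry the debt to the end of the chain.

### 4.2. Proof of Theorem 4.1

The first lemma compares the costs of these two options.

**Lemma 4.1.**

(i) *There is $x^\circ\in\bigcap_jC_j$ such that the numbers $1-x^\circ_s$ lie in $[-1/2,1/2]$, have mean zero, and have mean square at most $\gamma$.*

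(ii) *If $x\in\bigcap_jC_j$ and $y_{T,0}\le\mu_T+\omega$, then the mean of $x$ over $V$ is at most $1-4\gamma$.*

*Proof.* (i) Let $x^\circ$ equal $1-m\rho/(m-1)$ on the shared blocks and $1+\rho/(m-1)$ on the private blocks. Then $\mu_t=0$ and $y_{t,0}+y_{t,j}=\rho$. Since $\lambda(\rho+2\rho/(m-1))=\rho$, induction in (11) gives $q_{t,j}\le\rho$. Thus $x^\circ$ is feasible. Its deviations from $1$ are at most $2\rho\le1/2$, and their mean square is $m\rho^2/(m-1)^2\le\gamma$.

(ii) Let $\bar q_t$ and $\bar y_t$ be the averages of $q_{t,j}$ and $y_{t,j}$ over $j=1,\dots,m$. Averaging (12) gives
$$\bar q_t\le y_{t,0}+\bar y_t=(m+1)\mu_t-(m-1)\bar y_t .$$
Solving for $\bar y_t$ and substituting into (11), we obtain
$$\bar q_{t+1}\ge\bar q_t-2\mu_t-3\omega .$$
At the last level, the hypothesis gives
$$\bar q_T\le y_{T,0}+\bar y_T=\frac{m+1}m\mu_T+\frac{m-1}my_{T,0}\le2\mu_T+\omega .$$
Hence $2\sum_t\mu_t\ge\rho-3T\omega=\rho/2$. The mean of $1-x$ is $T^{-1}\sum_t\mu_t\ge\rho/(4T)=4\gamma$. □

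The second lemma says that a point which is balanced from level $t$ onward satisfies all later inequalities.

**Lemma 4.2.** *Let $t<T$ and $x\in C_j^{(t)}$. Suppose that*
$$y_{t,0}-y_{t,j}\le\omega,\qquad\min\{y_{h,0},y_{h,j}\}\ge-\omega\quad(t<h\le T).\tag{13}$$
*Then $x\in C_j$.*

*Proof.* By (12) and (13), $q_{t,j}-2y_{t,j}\le\omega$. Hence $q_{t+1,j}\le-2\omega$. Suppose that $h>t$ and $q_{h,j}\le-2\omega$. Then (13) gives $y_{h,0}+y_{h,j}\ge q_{h,j}$. It also gives $q_{h,j}-2y_{h,j}\le0$, so $q_{h+1,j}\le-2\omega$. The claim follows by induction. □

Now take $K$ disjoint chains, give all sources equal weights, and draw all partitions independently and uniformly. For a given $Q\ge1$, set
$$n:=\lceil8\omega^{-2}\log(8TQ+4K)\rceil .$$

**Lemma 4.3.** *Suppose that, whatever the answers, an algorithm makes at most $Q$ calls, and at least half of the chains receive calls in fewer than $T$ rounds. Then, with probability at least $3/4$, its output is infeasible or has mean at most $1-2\gamma$.*

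*Proof.* Condition on the internal randomness of the algorithm, and consider the following simulated run. Each chain has a counter, initially $0$. In every round in which the chain receives a call, its counter increases by one, unless it already equals $T$. If the resulting value is $t$, a call to constraint $j$ of that chain is answered using $C_j^{(t)}$ in place of $C_j$. After the round, we regard the partitions of the first $t$ levels of that chain as exposed.

The exposed partitions determine all past answers, and hence the calls of the next round. Conditionally on them, the remaining partitions are independent and uniform.

Consider one call answered using $C_j^{(t)}$ with $t<T$. Condition on the partitions exposed before this round and on the union $V_{t,0}\cup V_{t,j}$. The partition of level $t$ enters $C_j^{(t)}$ only through the sum $y_{t,0}+y_{t,j}$. This conditioning therefore determines $C_j^{(t)}$ and the answer $x$.

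Under this conditioning, $V_{t,0}$ is a uniformly random half of the union. The quantity $y_{t,0}-y_{t,j}$ is twice the deviation of $y_{t,0}$ from the mean of $1-x$ over the union. For $h>t$, each block is a uniformly random $n$-subset of $V_h$, on which $1-x$ has mean $\mu_h\ge0$. By Proposition 2.2, (13) fails with probability at most $2Te^{-n\omega^2/8}$.

If (13) holds, then $x\in C_j$ by Lemma 4.2. Since $C_j\subset C_j^{(t)}$, the point $x$ is then also the lexicographically smallest minimizer over $C_j$. If this happens for every call, the simulated run coincides with the true run.

Consider the output of the simulated run. If it lies outside $[0,2]^S$, it is infeasible. Otherwise, take a chain whose final counter is below $T$. Its last partition is unexposed, so $y_{T,0}\le\mu_T+\omega$ except with probability $e^{-n\omega^2/2}$.

All exceptional events together have probability at most $(2TQ+K)e^{-n\omega^2/8}\le1/4$. Outside them, Lemma 4.1(ii) shows that a feasible output has mean at most $1-4\gamma$ on at least half of the chains. On the other chains its mean is at most $1$, because $\mu_t\ge0$. □

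*Proof of Theorem 4.1.* Use the point $x^\circ$ of Lemma 4.1(i) on every chain. By (1), $\mathcal U(x^\star)\ge\mathcal U(x^\circ)\ge-\gamma$. Also by (1), a nonnegative vector with mean at most $1-2\gamma$ has utility at most $-2\gamma$. Thus, if $\gamma>\varepsilon$, an algorithm as in Lemma 4.3 fails with probability at least $3/4$. By averaging, it does so on some fixed instance.

For an integer $m$ with $2\le m\le1/(32\varepsilon)$, take $T:=\lfloor\sqrt{m/\varepsilon}/33\rfloor$. Since $\sqrt{m/\varepsilon}\ge33$,
$$T\ge\frac{\sqrt{m/\varepsilon}}{66}\ge\frac{\sqrt{32}\,m}{66}\ge\frac m{16},\qquad\gamma\ge\frac{33^2}{1024}\,\varepsilon>\varepsilon .$$

For (i), let $K:=1$ and $m:=\min\{d,\lfloor1/(32\varepsilon)\rfloor\}$. Then $m\ge\min\{d,1/(64\varepsilon)\}$, so $T\ge\frac1{528}\min\{\sqrt{d/\varepsilon},1/\varepsilon\}$. The algorithm uses fewer than $T$ rounds, and Lemma 4.3 applies.

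For (ii), let $m:=2$, $K:=\lfloor J/2\rfloor\ge J/3$, and $Q:=KT$. The number of calls is at most $J/(300\sqrt\varepsilon)\le KT/2$. At most half of the chains can therefore receive $T$ or more calls, and Lemma 4.3 applies again.

Finally, $S=KT(m+1)n$ and $\omega=8\gamma/3>\varepsilon$, which gives the stated dimensions. □

**Remark 4.1** (Best approximation)**.** Theorem 3.2 is also optimal up to logarithms. Let $c:=(2,\dots,2)$ in the instances above. Then $\|x^\circ-c\|^2\le(1+\gamma)S$, while every $x$ with mean at most $1-2\gamma$ satisfies $\|x-c\|^2\ge(1+2\gamma)^2S$. The ratio exceeds $1+\gamma$. Both bounds of Theorem 4.1 therefore hold for the task of Theorem 3.2, with $\eta$ in place of $\varepsilon$.

**Remark 4.2** (The role of monotonicity)**.** Down-closedness cannot simply be dropped from (A1). Take $K=1$, $m=2$, and any $T$. Add a third, known constraint which requires $x\in[0,2]^S$ to have mean at least $1-\gamma$. The point $x^\circ$ remains feasible. By Lemma 4.3, an algorithm with fewer than $T$ rounds returns an infeasible point with probability at least $3/4$. With one minimum-throughput constraint, there is thus no bound depending only on $J$ and $\varepsilon$.

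## 5. Conclusion

We have determined, up to factors polylogarithmic in $d/\varepsilon$, the dimension-free complexity of proportionally fair allocation over convex corners accessed by exact local minimization. It is $\min\{\sqrt{d/\varepsilon},1/\varepsilon\}$ in rounds and $J/\sqrt\varepsilon$ in calls. Neither the nonsmoothness of the constraints nor the singularity of the utility introduces a condition number. Measured in passes, the advantage of incremental over broadcast methods is $\min\{\sqrt d,1/\sqrt\varepsilon\}$, up to the same factors. We have not determined the exact logarithmic factors, or whether the deterministic incremental bound can be attained with metric projections alone.

## References

[1] J. M. Aguirre and D. M. Ostrovskii, Entropy-smooth convex optimization cannot be accelerated, arXiv:2607.27476, 2026.

[2] Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, Journal of Machine Learning Research, 18 (2018).

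[3] K. Ball, E. A. Carlen, and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Inventiones Mathematicae, 115 (1994), pp. 463–482.

[4] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[5] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle, An $O(1/k)$ gradient method for network resource allocation problems, IEEE Transactions on Control of Network Systems, 1 (2014), pp. 64–73.

[6] B. Birnbaum, N. R. Devanur, and L. Xiao, Distributed algorithms via gradient descent for Fisher markets, ACM Conference on Electronic Commerce, 2011.

[7] L. Chen, A. Graur, and A. Sidford, Accelerated approximate optimization of multi-commodity flows on directed graphs, ACM Symposium on Theory of Computing, 2025.

[8] C.-N. Chu and Y.-H. Li, Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework, arXiv:2610.16335, 2026.

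[9] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, A near-optimal algorithm for approximating the John ellipsoid, Conference on Learning Theory, 2019.

[10] T. M. Cover, An algorithm for maximizing expected log investment return, IEEE Transactions on Information Theory, 30 (1984), pp. 369–373.

[11] F. Criado, D. Martínez-Rubio, and S. Pokutta, Fast algorithms for packing proportional fairness and its dual, arXiv:2109.03678, 2021.

[12] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, Entropy splitting for antiblocking corners and perfect graphs, Combinatorica, 10 (1990), pp. 27–40.

[13] J. Diakonikolas, M. Fazel, and L. Orecchia, Width-independence beyond linear objectives: Distributed fair packing and covering algorithms, arXiv:1808.02517, 2018.

[14] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805, 2026.

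[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association, 58 (1963), pp. 13–30.

[16] H. Iiduka, Fixed point optimization algorithms for distributed optimization in networked systems, SIAM Journal on Optimization, 23 (2013), pp. 1–26.

[17] H. Iiduka, Convex optimization over fixed point sets of quasi-nonexpansive and nonexpansive mappings in utility-based bandwidth allocation problems with operational constraints, Journal of Computational and Applied Mathematics, 282 (2015), pp. 225–236.

[18] H. Iiduka and K. Hishinuma, Acceleration method combining broadcast and incremental distributed optimization algorithms, SIAM Journal on Optimization, 24 (2014), pp. 1840–1863.

[19] R. M. Karp, E. Upfal, and A. Wigderson, The complexity of parallel search, Journal of Computer and System Sciences, 36 (1988), pp. 225–253.

[20] F. P. Kelly, Charging and rate control for elastic traffic, European Transactions on Telecommunications, 8 (1997), pp. 33–37.

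[21] A. Kundu, F. Bach, and C. Bhattacharyya, Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach, International Conference on Artificial Intelligence and Statistics, 2018.

[22] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, Journal of Complexity, 10 (1994), pp. 451–463.

[23] C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247, 2015.

[24] M. Schmidt, N. Le Roux, and F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, Advances in Neural Information Processing Systems, 24 (2011).

[25] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems, 29 (2016).
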